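# The Exact Smoothness Required by a Fifth-Order Scheme and by Newton-Type Predictor–Corrector Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many high-order Newton-type schemes use only the first derivative of the operator $Q$, and converge locally when it is Hölder continuous. We determine, in every real Banach space, for which such operators they keep their order. The first theorem covers a predictor of order $\sigma$ followed by any number of correctors, each gaining at most $\sigma-1$ orders, these orders being exact on the real line. We require the order to hold uniformly under changes of the right-hand side, damping of the nonlinearity and small polynomial perturbations. If the scalar error constant contains the $\sigma$-th derivative, this happens exactly when $Q^{(\sigma-1)}$ is Lipschitz. Otherwise it happens exactly on the Zygmund class of order $\sigma$. The second theorem concerns the fifth-order scheme studied by Sharma, Parhi and Sunanda. It has order five uniformly under small affine perturbations if and only if $Q$ is of class $C^2$ and $\|Q''\|^2Q''$ is Lipschitz. On the real line, changes of the right-hand side are enough.

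***Keywords*:** iterative schemes, Banach space, order of convergence, Hölder continuity, inverse theorem

**MSC:** 47J25, 49M15, 65J15, 41A27

## 1. Introduction

Consider an open convex subset $\Omega$ of a real Banach space $X$, a Fréchet differentiable operator $Q$ from $\Omega$ into a real Banach space $Y$, and the equation

$$Q(s)=0. \tag{1}$$

Newton's method replaces an approximate solution $s$ by

$$t=s-Q'(s)^{-1}Q(s). \tag{2}$$

Multipoint schemes raise the order by further evaluations of $Q$ and $Q'$ [4]. Put $A=Q'(s)$, $B=Q'(t)$, $M=(A+B)/2$ and $D=(A-B)/2$. The scheme analysed by Argyros and George [2] and by Sharma, Parhi and Sunanda [1] can be written as (2) followed by

$$u=s-M^{-1}Q(s),\qquad s_+=u-M^{-1}\omega(DM^{-1})Q(u), \tag{3}$$

with $\omega(z)=(1+2z)/(1+z)$. The point $u$ is the Weerakoon–Fernando iterate [3]. The choice $\omega(z)=1/(1-z)$ gives the scheme of [5].

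The order five is classically derived from Taylor expansions, which involve derivatives that the scheme never evaluates. In order to widen its applicability, [2] assumes only that $Q'$ is Lipschitz and [1] only that it is Hölder continuous; see also [6]. These papers obtain convergence balls, but not order five. They leave a basic question open: are the higher derivatives needed only by the proofs, or by the scheme itself?

Later work recovers orders of convergence under conditions on the first two derivatives [7], or gives orders of interpolatory methods under Hölder conditions [8]. These are sufficient conditions. The barriers in [9, 10] bound the order in terms of the number of evaluations, and do not decide what happens for a given operator. The closest converse known to us is Manton's necessary and sufficient condition for quadratic convergence of Newton's method at one critical point [11].

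The difficulty with several evaluations of $Q$ is that the error is a product of nonlinear factors. A poor predictor may be repaired by a corrector, and Example 2 shows that the repair can be complete. We prove two inverse theorems which exclude this.

* Theorem 1 treats a general class of schemes with arbitrarily many evaluations of $Q$ and $Q'$. For an order that survives damping and polynomial perturbation, the exact class of operators can be read from the scalar error constant.
* Theorem 2 treats (3) under a much weaker requirement, namely stability under small affine perturbations. The exact condition is then nonlinear: $\|Q''\|^2Q''$ is Lipschitz.

In both theorems only Hölder continuity of $Q'$ is assumed, and the existence of the higher derivatives is a conclusion.

The model for such statements is the Bernstein–Zygmund inverse theory of approximation [12]. We borrow the elimination of terms by differences and the idea of improving regularity step by step from the theory of functional equations [13, 14]. The doubling of variables comes from viscosity solutions [15].

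Section 2 contains the theorems and their proofs. Section 3 gives examples, and Section 4 concludes.

## 2. Local convergence analysis

We write $\Delta_z$ for the forward difference with step $z$, and $v\otimes\ell$ for the operator $z\mapsto\ell(z)v$. Let $s^*$ solve (1), with $Q'(s^*)$ invertible. The schemes below are unchanged by translation and by multiplying $Q$ by an invertible operator. So we assume that $Y=X\ne\{0\}$, $s^*=0$ and $Q'(0)=I$. Throughout,

$$\|Q'(s)-Q'(t)\|\le w_1\|s-t\|^q\quad\text{near }0, \tag{4}$$

for some $q\in(0,1)$. This includes the Lipschitz case.

**The class of schemes.** A step for an equation $F(z)=0$ starts from $u_0=s$, with $A=F'(s)$. For $j=0,\dots,m$, it computes $d_j=A^{-1}F(u_j)$, evaluates $F'$ at finitely many (possibly no) nodes $x_i=u_j-V_id_j$, and sets

$$u_{j+1}=u_j-W_jd_j .$$

The output is $s_+=u_{m+1}$. The weights $V_i,W_j$ are real power series, absolutely convergent near $0$, in the noncommuting operators $K_i=A^{-1}F'(x_i)-I$ of the nodes already visited. We require $W_j(0)=I$. Stage $0$ is the predictor and the other stages are the correctors.

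Let $F(x)=0$, $e=s-x$ and $h=\|e\|$. Then

$$u_{j+1}-x=R_j(u_j-x),\qquad R_j=I-W_jA^{-1}\int_0^1F'(x+\xi(u_j-x))\,d\xi. \tag{5}$$

Our assumption on the scheme involves only polynomials.

**(P)** There are integers $\sigma\ge2$, $k_0=\sigma-1$ and $1\le k_1,\dots,k_m\le\sigma-1$ with the following two properties.

* For polynomial operators $H$ on $X$ of degree at most $\sigma$, with $H(x)=0$ and $\|H'(x)-I\|\le\frac12$, we have $R_0e=O(h^\sigma)$ and $R_j=O(h^{k_j})$ for $j\ge1$. The bounds are uniform for bounded coefficients.
* For the real polynomial $\pi(\xi)=\xi+c_2\xi^2+\dots+c_\sigma\xi^\sigma$ we have $R_j=a_je^{k_j}+O(e^{k_j+1})$, where no $a_j$ is the zero polynomial in $c_2,\dots,c_\sigma$.

The classical order is then $p=\sigma+k_1+\dots+k_m$, and the scalar error constant is $a=a_0a_1\cdots a_m$.

**Definition.** Consider the following property: there are $C,r_0>0$ such that, whenever $\|x\|,\|s\|<r_0$, one step from $s$ for the equation $F(z)=F(x)$ is defined and satisfies $\|s_+-x\|\le C\|s-x\|^p$. The scheme has

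* *uniform order* $p$ for $Q$ if this holds for $F=Q$;
* *affine-stable order* $p$ if it holds for all $F=Q+L$ with $L$ linear and $\|L\|\le r_0$;
* *robust order* $p$ if it holds for all $F=(1-\varepsilon)I+\varepsilon Q+P$, where $0\le\varepsilon\le1$ and $P$ is a polynomial operator of degree at most $\sigma$ whose coefficients have norm at most $r_0$.

**Smoothness classes.** All classes are understood on some neighbourhood of $0$. A bounded continuous map $f$ belongs to the Hölder–Zygmund class $\Lambda^r$ if $\|\Delta_z^\nu f(x)\|\le C\|z\|^r$ for some integer $\nu>r$. We use the following classical facts for real functions on balls of $\mathbb R^n$ [12, 16].

* The class does not depend on $\nu$, and it decreases as $r$ increases.
* For noninteger $r$ it equals $C^r:=C^{\lfloor r\rfloor,\,r-\lfloor r\rfloor}$.
* For $r>1$, $f\in\Lambda^r$ implies $f'\in\Lambda^{r-1}$.

The bounds on a smaller ball depend only on $n,r,\nu,C$, the radii and $\sup|f|$. To transfer these facts to Banach spaces, apply them to $\xi\mapsto\ell(f(x+\sum\xi_iv_i))$, with $\lfloor r\rfloor+2$ unit vectors $v_i$ and a unit functional $\ell$. The bounds are uniform in $x,v_i,\ell$. Hence the difference quotients converge in norm, uniformly in the directions, and give Fréchet derivatives with the same bounds.

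We also use Whitney's theorem [12]: a continuous function on an interval lies within $C_\nu\sup|\Delta^\nu f|$ of a polynomial of degree less than $\nu$.

**Lemma 1** Let $f$ be of class $C^1$ near $0$, and let

$$\mathcal Lf(x,e)=f(x+e)-f(x)-\sum_ib_if'(x+\vartheta_ie)e,\qquad \sum_i b_i=1 .$$

(a) If $\|\mathcal Lf(x,e)\|\le C\|e\|^r$ for all small $x,e$, then $f\in\Lambda^r$.

(b) Suppose that $\mathcal L$ annihilates the real polynomials of degree less than $\sigma$, but not $\xi^\sigma$. Let $f\in C^{\sigma-1}$ on a ball $U$. Suppose that $\|\mathcal Lf(x,\xi w)\|\le K\xi^\sigma$ for $x\in U$, $\|w-v_0\|\le\eta$ and all sufficiently small $\xi>0$. Then $f^{(\sigma-1)}$ is Lipschitz on $U$ with constant $C(\mathcal L,\eta)K$.

**Proof.** (a) Merge equal nodes, choose $i$ with $b_i\ne0$, and use the variables $y=x+\vartheta_ie$ and $e$. Apart from $-b_if'(y)e$, each term is either $\pm f(y)$ or of the form $\Phi(y+\alpha e,e)$, with $\alpha\neq0$ and $\Phi$ affine in its second argument. The difference in $(y,e)$ with increment $(z,-z/\alpha)$, applied twice, annihilates a term of the second kind. The difference with increment $(0,z)$ annihilates $f(y)$ and turns $f'(y)e$ into $f'(y)z$.

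These differences commute. Applying all of them at $e=0$ gives $\|\Delta_z^\nu f'(y)z\|\le C\|z\|^r$ for some $\nu$, which we may increase. Integration along $z$ gives the same bound for $\Delta_z^{\nu+1}f$.

(b) Mollify $f$ along a finite-dimensional subspace containing $v_0$ and any given finite set of vectors. The hypothesis is preserved on this subspace. For the mollified map $\tilde f$, letting $\xi\to0$ gives $\|\tilde f^{(\sigma)}(x)w^\sigma\|\le CK$ for $\|w-v_0\|\le\eta$. A $\sigma$-fold mixed difference in $w$ at $v_0$ bounds the whole symmetric form $\tilde f^{(\sigma)}(x)$ by $C(\mathcal L,\eta)K$. Now remove the mollification. ∎

Put $\theta_0=0$. Put $\theta_i=V_i(0)$ for the nodes of the predictor, and $\theta_i=1$ for later nodes. Write $W_j=I-\sum_{i\ge1}b_{ji}K_i+\cdots$ and $b_{j0}=1-\sum_{i\ge1}b_{ji}$. Define

$$\lambda_0f=\sum_{i\ge0}b_{0i}f'(s-\theta_ie)-\int_0^1f'(x+\xi e)\,d\xi,\qquad \lambda_jf=\sum_{i\ge0}b_{ji}f'(s-\theta_ie)-f'(x)\quad(j\ge1).$$

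**Lemma 2** Let $f\in C^\rho$, where $\rho\ge1+q$ is not an integer. Let $\Pi$ be its Taylor polynomial of degree $\lfloor\rho\rfloor$ at $x$, and put $g=f-\Pi$. Let $H$ be as in (P), and let $F=H+\varepsilon g$ with $0\le\varepsilon\le1$. Then $\lambda_jg=O(h^{\rho-1})$ and

$$R_j^F=R_j^H+\varepsilon H'(x)^{-1}\lambda_jg+O(\varepsilon h^{\rho-1+q^2}), \tag{6}$$

uniformly for small $x$ and bounded coefficients of $H$.

**Proof.** Put $\gamma=\min\{\rho-1,1\}\ge q$ and $\Gamma=H'(x)^{-1}$. Within distance $O(h)$ of $x$ we have $g=O(h^\rho)$, $g'=O(h^{\rho-1})$ and

$$\|g'(z)-g'(z')\|\le Ch^{\rho-1-\gamma}\|z-z'\|^\gamma .$$

For both $F$ and $H$, induction along the computation gives

$$K_i=O(h^\gamma),\qquad x_i=s-\theta_ie+O(h^{1+\gamma}),\qquad u_j=x+O(h^{1+\gamma})\quad(j\ge1).$$

The same induction shows that corresponding points and vectors $d_j$ for $F$ and $H$ differ by $O(\varepsilon h^\rho)$, and corresponding $K_i$ by $O(\varepsilon h^{\rho-1})$. Consequently

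$$F'(x_i^F)-H'(x_i^H)=\varepsilon g'(s-\theta_ie)+O(\varepsilon h^{\rho-1+\gamma^2}).$$

Since $A^{-1}=\Gamma+O(h^\gamma)$, it follows that

$$K_i^F-K_i^H=\varepsilon\Gamma\,[g'(s-\theta_ie)-g'(s)]+O(\varepsilon h^{\rho-1+\gamma^2}).$$

Write (5) as $R_j=I-W_j(I+K_*)$. The last formula also holds for $K_*$, with $g'(s-\theta_ie)$ replaced by $g'(x)$ if $j\ge1$ and by $\int_0^1g'(x+\xi e)\,d\xi$ if $j=0$. Finally, $R_j=\sum_{i\ge1} b_{ji}K_i-K_*$ plus a series whose derivative is $O(h^\gamma)$. This proves (6). ∎

Apply (6) on the real line with $x=0$, $f$ a multiple of $\xi^n$, and $\rho<n$ close to $n$. Write $\lambda_j(\xi^n)$ for the value at $x=0$, $e=1$, and let $J=\{j:k_j=\sigma-1\}$, so that $0\in J$. We obtain

$$\lambda_j(\xi^n)=0\quad(n\le k_j),\qquad \frac{\partial a_j}{\partial c_\sigma}=\begin{cases}\lambda_j(\xi^\sigma),&j\in J,\\0,&j\notin J.\end{cases} \tag{7}$$

**Theorem 1** Suppose that $Q$ satisfies (4) and the scheme satisfies (P).

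(a) If $a$ depends on $c_\sigma$, the scheme has robust order $p$ if and only if $Q\in C^{\sigma-1,1}$ near $s^*$.

(b) If $a$ does not depend on $c_\sigma$, the scheme has robust order $p$ if and only if $Q\in\Lambda^\sigma$ near $s^*$.

**Proof.** Put $f=Q-I$.

*Sufficiency.* Choose $\rho\ge1+q$ in $(\sigma-q^2,\sigma)$. Then $f\in C^\rho$, and every equation in the definition has the form $H+\varepsilon g=0$ of Lemma 2. By (P), (5) and (6), it is enough to show that $\lambda_jg=O(h^{k_j})$.

In case (a), $g'=O(h^{\sigma-1})$, and this is clear. In case (b) it is clear for $j\notin J$, since $\rho-1>\sigma-2$. In that case no factor $a_j$ depends on $c_\sigma$. So for $j\in J$, (7) shows that $\lambda_j$ annihilates all polynomials of degree at most $\sigma$. Since $f'\in\Lambda^{\sigma-1}$, Whitney's theorem on the line through $x$ and $s$ gives $\lambda_jg=\lambda_jf=O(h^{\sigma-1})$.

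*Necessity.* Fix small $c_2,\dots,c_\sigma$ with $a\ne0$, and in case (a) also with $\partial a/\partial c_\sigma\ne0$. Define

$$\mathcal Lf(x,e)=-a_0\sum_{j\in J}\frac{(\lambda_jf)e}{a_j}.$$

This has the form in Lemma 1, because the weights in $\lambda_j$ sum to zero for $j\ge1$. Put $\eta=q^2/(m+1)$. We claim that, for noninteger $\rho\in[1+q,\sigma)$,

$$f\in C^\rho\quad\Longrightarrow\quad\|\mathcal Lf(x,e)\|\le C\|e\|^r,\qquad r=\min\{\sigma,\rho+\eta\}. \tag{8}$$

Write $e=hv$ and choose a unit functional $\ell$ with $\ell(v)=1$. Define

$$H(x+z)=\pi(\ell(z))\,v+\pi'(\ell(z))\,(z-\ell(z)v).$$

Then $H(x+\xi v)=\pi(\xi)v$ and $H'(x+\xi v)=\pi'(\xi)I$. So the step for $H$ is the scalar step for $\pi$, and

$$R_j^H=\tilde a_jh^{k_j}I,\qquad\tilde a_j=a_j+O(h).$$

Take $\varepsilon=\zeta\varepsilon_0h^{\sigma-r}$ with $0\le\zeta\le1$. If the constant $\varepsilon_0>0$ is small, $F=H+\varepsilon g$ is, up to an additive constant, one of the operators in the definition of robust order. By (6),

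$$h^{-k_j}R_j^F=\tilde a_jI+\zeta B_j+O(h^{q^2-\eta}),\qquad B_j=\varepsilon_0h^{\sigma-r-k_j}\lambda_jg=O(h^{\sigma-1-k_j-\eta}).$$

Each factor is $O(h^{-\eta})$. The remainders therefore change the product of the $m+1$ factors by $O(h^{q^2-(m+1)\eta})=O(1)$. Robust order and (5) give

$$\big\|(\tilde a_mI+\zeta B_m)\cdots(\tilde a_0I+\zeta B_0)v\big\|\le C\qquad(0\le\zeta\le1).$$

The expression inside the norm is a polynomial in $\zeta$ of degree at most $m+1$, so its coefficients are bounded. The linear coefficient gives $\sum_jB_jv/\tilde a_j=O(1)$. The terms with $j\notin J$ are bounded, and replacing $\tilde a_j$ by $a_j$ costs $O(h^{1-\eta})$. For $j\in J$, (7) gives $B_j=\varepsilon_0h^{1-r}\lambda_jf$. This proves (8).

Start from $\rho=1+q$ and alternate (8) with Lemma 1(a). After finitely many steps we obtain $\|\mathcal Lf\|\le C\|e\|^\sigma$ and $f\in\Lambda^\sigma$. This proves (b). By (7), $\mathcal L$ annihilates the polynomials of degree less than $\sigma$, and

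$$\mathcal L(\xi^\sigma)=-\frac{a_0}{a}\,\frac{\partial a}{\partial c_\sigma}.$$

In case (a) this is not zero, and Lemma 1(b) gives $f\in C^{\sigma-1,1}$. ∎

Damping allowed us to make the irregular part of $Q$ small. For the scheme (3) we can do without it.

**Theorem 2** Suppose that $Q$ satisfies (4). In (3), let $\omega(z)=1+z+(1-\mu)z^2+\cdots$ be a real power series convergent near $0$, with $\mu\neq-2$. The following are equivalent.

(i) The scheme has affine-stable order five.

(ii) Near $s^*$, $Q$ is of class $C^2$ and $z\mapsto\|Q''(z)\|^2Q''(z)$ is Lipschitz.

If $X=\mathbb R$, they are also equivalent to:

(iii) The scheme has uniform order five.

The scheme of [1, 2] has $\mu=2$, and that of [5] has $\mu=0$.

**Proof.** Clearly (i) implies (iii). We prove that (ii) implies (i), and that (i), or (iii) on the real line, implies (ii).

**Step 1. An identity for the residual.** Let $s,t$ be independent points near $0$, with $A,B,M,D$ formed from $Q'(s)$ and $Q'(t)$ as in Section 1. Put

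$$d=s-t,\qquad n=Dd,\qquad\tau=Md-Q(s)+Q(t),\qquad N=n+\tau,$$

$$g_t(z)=Q(t+z)-Q(t)-Q'(t)z .$$

Thus $\tau$ is the error of the trapezoidal rule. For an operator $G$ near $I$, put $L=G^{-1}-M$ and $Z=DG$. Let $F=Q+L-y$, with the constant $y$ chosen so that $t$ is the Newton iterate of $s$ for $F$. Then

$$F(t+z)=N+(G^{-1}-D)z+g_t(z),\qquad u=t-Gn,\qquad s_+=u-G\omega(Z)r,$$

where $r=F(u)=\tau+Zn+g_t(-Gn)$. Hence

$$F(s_+)=[I-(I-Z)\omega(Z)]\,r+g_t(-Gn-G\omega(Z)r)-g_t(-Gn). \tag{9}$$

The bracket equals $\mu Z^2+O(\|Z\|^3)$.

Near $0$ we have $\|F'-I\|\le\frac12$. So $F$ has a zero $x$ with $\|s-x\|$ comparable to $\|d\|$, and $\|F(s_+)\|$ is comparable to $\|s_+-x\|$. Thus (i) is equivalent to

$$\|F(s_+)\|\le C\|d\|^5 \tag{10}$$

for all small $s,t$ and all $G$ with $\|G-I\|\le\varepsilon_1$, for some $\varepsilon_1>0$. Under (iii), (10) holds for $G=M^{-1}$. In either case we call these $G$ *admissible*.

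**Step 2. (ii) implies (i).** In any normed space, if $\|S\|\ge\|S'\|$ then

$$\|S\|^2\|S-S'\|\le2\,\big\|\,\|S\|^2S-\|S'\|^2S'\big\|. \tag{11}$$

Indeed, $(\|S\|^2-\|S'\|^2)\|S'\|\le\|S\|^3-\|S'\|^3$, and (11) follows from the triangle inequality.

Let $h=\|d\|$. Let $\kappa$ be the supremum of $\|Q''\|$ on a ball of radius $O(h)$ containing all the points of the step. We may assume $\kappa>0$. By (11), $Q''$ oscillates by $O(h/\kappa^2)$ on this ball. The trapezoidal rule is exact for quadratic $Q$, so $\tau=O(h^3/\kappa^2)$. Moreover,

$$Z=O(\kappa h),\qquad n,\tau,r=O(\kappa h^2),\qquad r-\tau=O(\kappa^2h^3).$$

By (9), $F(s_+)=O(\kappa^2h^2\|r\|)=O(h^5)$.

**Step 3. Estimate (10) implies $Q\in C^2$.** Let $\beta\ge q$ be the supremum of the $\beta'$ for which $\|\tau\|\le C\|d\|^{1+\beta'}$ near $0$. By Lemma 1(a), it is enough to prove $\beta>1$.

Suppose that $\beta\le1$. Then $Q'$ is $\beta'$-Hölder near $0$ for every $\beta'<\beta$. There are also pairs $s^0,t^0\to0$, depending on an index $i\to\infty$, with

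$$\|\tau(s^0,t^0)\|\ge h^{1+\beta+1/i},\qquad h=\|s^0-t^0\|>0 .$$

In this step all quantities are sequences indexed by $i$. Write $U\preceq V$ if, for every $\delta>0$, eventually $\|U\|\le h^{-\delta}\|V\|$. Write $U\prec V$ if $U\preceq h^\delta V$ for some $\delta>0$. An estimate proved for all sequences of parameters can be summed or integrated over these parameters, by choosing a nearly worst one for each $i$. All points used are at distance $\preceq h$ from $t^0$, unless stated otherwise. Put

$$k=h^{1+\beta},\qquad l=h^{1+\beta/2}.$$

The Hölder bounds give $D\preceq h^\beta$, $n,\tau\preceq k$, and $g_t'(z)\preceq h^{\beta+\beta^2}$ for $z\preceq k$. Hence $r-\tau$ and $\omega(Z)r-\tau$ are $\preceq h^{1+2\beta}$. From (9) and (10), for admissible $G$,

$$g_t(-GN)-g_t(-Gn)+\mu(DG)^2\tau\prec h^{1+3\beta}. \tag{12}$$

Since $N=Q(t)-Q(s)+A(s-t)$, we also have, for fixed $s$:

$$\text{moving }t\text{ by }\preceq l\text{ changes }D\text{ by }\prec h^\beta\text{, and }n,N\text{ by }\prec k. \tag{13}$$

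Let $v=(s^0-t^0)/h$. Choose a unit functional $\ell$ with $|\ell(\tau(s^0,t^0))|=\|\tau(s^0,t^0)\|$; on the real line take $\ell=v$. Define

$$\varphi(\xi)=\ell(Q'(t^0+\xi v)v),\qquad\psi(\xi)=\frac1l\int_\xi^{\xi+l}\varphi .$$

Then $\psi\in C^1$ and $\psi-\varphi\prec h^\beta$. For the pair $s=t^0+av$, $t=t^0+bv$, where $a,b$ now denote real coordinates, put

$$E=\frac{\varphi(a)-\varphi(b)}2,\qquad T=\frac{\varphi(a)+\varphi(b)}2-\frac1{a-b}\int_b^a\varphi .$$

Then $\ell(Dv)=E$, $\ell(n)=(a-b)E$ and $\ell(\tau)=(a-b)T$. In particular $T(h,0)\succeq h^\beta$. The main point is the following.

*Claim. If $a,b\preceq h$ and $T(a,b)\succeq h^\beta$, then*

$$\tfrac12(a-b)(2E+T)\,\psi'(b)+\mu E^2\prec h^{2\beta}. \tag{14}$$

The hypothesis and the Hölder bounds force $a-b\succeq h$. We first show that $Q'$ is more regular near $t$ than expected:

$$Q'(y+z)-Q'(y)\preceq h^{2\beta}\qquad\text{whenever }y-t\preceq l,\ z\preceq k. \tag{15}$$

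For $\beta=1$ this is the Hölder bound. In parts 3a and 3b let $\beta<1$.

*3a. An auxiliary starting point.* Suppose $a>b$; the other case is symmetric. Put $\Psi(\xi)=\int_0^\xi(\varphi(b+\zeta)-\varphi(b))\,d\zeta$. For the pair $(t+\xi v,t)$,

$$\ell(n)=\tfrac12\xi\Psi'(\xi),\qquad\ell(\tau)=\tfrac12\xi\Psi'(\xi)-\Psi(\xi).$$

Let $m_0=\max_{[0,a-b]}|\Psi|$. Compare $\Psi'(a-b)$ with a backward difference quotient of step $h^{1+\delta}$. This gives $k\preceq m_0h^{-\delta}+kh^{\beta\delta}$ for every $\delta>0$, so $m_0\succeq k$.

Fix $1<p_1<1+\beta<p_2<2$, and maximize

$$\frac{|\Psi(\xi)|}{(\xi/h)^{p_1}+(\xi/h)^{p_2}}\qquad\text{over }0<\xi\le\sqrt h .$$

The supremum is $\succeq k$, while $|\Psi(\xi)|\le C_{\beta'}\xi^{1+\beta'}$ on this interval for every $\beta'<\beta$. So the supremum is attained at an interior point with $h\preceq\xi\preceq h$ and $\Psi(\xi)\succeq k$. There $\xi\Psi'=p_*\Psi$ for some $p_*\in[p_1,p_2]$. For $\bar s=t+\xi v$, the pair $(\bar s,t)$ therefore has

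$$\ell(n)=\tfrac{p_*}2\Psi,\quad\ell(N)=(p_*-1)\Psi,\quad\ell(\tau)=(\tfrac{p_*}2-1)\Psi,\quad\ell(n+N)=(\tfrac{3p_*}2-1)\Psi .$$

All four are $\succeq k$, and $\ell(N)/\ell(n)$ lies in a fixed compact subset of $(0,1)$. By (13), the same is true for $(\bar s,y)$ whenever $y-t\preceq l$.

*3b. Proof of (15).* Estimate (15) holds with the exponent $\beta+\beta^2$ in place of $2\beta$. We show that if it holds with an exponent $\gamma\in(\beta,2\beta]$, then it holds with $\gamma'=\min\{2\beta,2\gamma-\beta\}$. Finitely many repetitions then give (15).

Fix $y$ with $y-t\preceq l$, and let $n,N,\tau$ belong to the pair $(\bar s,y)$. Replacing $y$ by a point $x$ with $x-y\preceq k$ changes $n$ and $N$ by $\preceq h^{1+\gamma}$. Also $g_x'(z)\preceq h^\gamma$ for $z\preceq k$. So (12) for the pair $(\bar s,x)$ gives

$$\Phi(x,G):=Q(x-GN)-Q(x-Gn)+Q'(x)G\tau\preceq h^{1+3\beta}+h^{1+2\gamma}\preceq kh^{\gamma'}. \tag{16}$$

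Assume (i) first. Apply to $\Phi$ the three differences in $(x,G)$ with increments

$$\Big(z_1,\frac{z_1\otimes\ell}{\ell(N)}\Big),\qquad\Big(z_2,\frac{z_2\otimes\ell}{\ell(n)}\Big),\qquad\Big(0,\frac{\varepsilon_1}3\,v'\otimes\ell\Big).$$

Here $\|v'\|=1$ and $\|z_1\|,\|z_2\|\le\frac{\varepsilon_1}3\min\{|\ell(n)|,|\ell(N)|\}$. The first two differences annihilate the first two terms of $\Phi$. What remains is $\frac{\varepsilon_1}3\ell(\tau)\Delta_{z_1}\Delta_{z_2}Q'(x)v'$. Dividing longer increments into $\preceq1$ equal parts, we get

$$\Delta_{z_1}\Delta_{z_2}Q'(x)\preceq h^{\gamma'}\qquad(x-y,\ z_1,\ z_2\preceq k).$$

Put $J(z)=Q'(y+z)-Q'(y)$. It follows that, for $|\xi|\le1$,

$$Q'(x+\xi z)-Q'(x)-\xi J(z)\preceq h^{\gamma'}.$$

Here we used that a continuous function on an interval differs from its chord by at most the supremum of its second differences.

Given $z\preceq k$, put $k_1=2\|z\|/\varepsilon_1+\|n\|+\|N\|$, and let $\|z'\|=\varepsilon_1k_1/2$. Take the mixed difference of $\Phi(y,\cdot)$ at $I$ with increments $-z\otimes\ell/k_1$ and $-z'\otimes\ell/k_1$. The last term of $\Phi$ is linear in $G$ and disappears. The other two give

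$$\frac{\ell(N)^2-\ell(n)^2}{k_1^2}\,J(z)z'\preceq kh^{\gamma'} .$$

The fraction equals $\ell(\tau)\ell(n+N)/k_1^2\succeq1$. Hence $J(z)\preceq h^{\gamma'}$, as required.

Now assume (iii), with $X=\mathbb R$. Replacing $y$ by $x$ changes the admissible $G$ by $\preceq h^\gamma$, so (16) holds with the fixed value $G=M(\bar s,y)^{-1}$. Measure lengths in units of $Gn$. Then (16) says that

$$Q'-K*Q'\preceq h^{\gamma'}\qquad\text{at distance }\preceq1\text{ from }y,$$

where $K$ is the uniform probability measure on $[N/n,1]$. In a fixed strip about the real axis, $\hat K(\xi)=O(1/|\xi|)$, and the only zero of $1-\hat K$ is a simple one at $0$. For $|z|\le1$, the function

$$\frac{e^{iz\xi}-1}{1-\hat K}=(e^{iz\xi}-1)\Big(1+\hat K+\frac{\hat K^2}{1-\hat K}\Big)$$

is therefore the Fourier transform of a measure $\nu_z$ with uniformly bounded mass and uniformly exponential tails. Extend $Q'$ boundedly off a neighbourhood of $0$. Its increment over the step $z$ equals $\nu_z*(Q'-K*Q')$. The part of $\nu_z$ beyond distance $\log^2(1/h)$ contributes less than any power of $h$. So this increment is $\preceq h^{\gamma'}$, and subdivision gives the same for all increments $\preceq k$ in the original units. This proves (15) in both cases.

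*3c. Proof of the Claim.* Return to the pair $(s,t)$ of the Claim. Apply (12) to $(s,t+\xi v)$ for $0\le\xi\le l$. By (13) and (15), we may keep $D,n,N,\tau$, and under (iii) also $G$, at their values for $\xi=0$:

$$g_{t+\xi v}(-GN)-g_{t+\xi v}(-Gn)+\mu(DG)^2\tau\prec h^{1+3\beta}. \tag{17}$$

Under (i), take the centred second difference over $G=I+\zeta\,v\otimes\ell$, $\zeta=0,\pm\varepsilon_1$. Then apply $\ell$ and average over $\xi\in[0,l]$. For a vector $z\preceq k$ and $0\le\alpha\preceq k$, the average of the centred second difference of $\ell\circ Q$ at $t+\xi v+z$, with step $\alpha v$, is

$$\frac1l\int_{-\alpha}^{\alpha}(\alpha-|\zeta|)\,\ell\big([Q'(t+lv+z+\zeta v)-Q'(t+z+\zeta v)]v\big)\,d\zeta .$$

By (15), this differs from $\alpha^2\psi'(b)$ by $\preceq k^2h^{2\beta}/l\prec h^{1+3\beta}$. Therefore

$$(\ell(N)^2-\ell(n)^2)\,\psi'(b)+2\mu E^2\ell(\tau)\prec h^{1+3\beta}. \tag{18}$$

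Under (iii), average (17) directly. By (15), the average of $\ell(g_{t+\xi v}(z))$ is $\frac12z^2\psi'(b)$, with the same error. This gives (18) again. Dividing (18) by $2\ell(\tau)\succeq k$ proves (14).

*3d. The contradiction.* Let $\tilde E,\tilde T$ be formed from $\psi$ as $E,T$ were from $\varphi$. They differ from $E,T$ by $\prec h^\beta$. Put $\Theta=\log(1/h)$, and maximize

$$|\tilde T(a,b)|\exp\Big(-\frac{a-b}h-\frac{(a+b)^2}{h^2\Theta^4}\Big)\qquad\text{over }-h\Theta^3\le b\le a\le h\Theta^3,$$

with $\tilde T(a,a)=0$. The value at $(h,0)$ is $\succeq h^\beta$, and $\tilde T\preceq h^\beta$ everywhere. So at a maximum point $\tilde T\succeq h^\beta$, and the exponent is $o(\Theta)$. Hence the maximum point is interior, and

$$\alpha:=1+\frac{a-b}h\in[1,\Theta],\qquad\nu:=\frac{2(a+b)(a-b)}{h^2\Theta^4}\to0 .$$

The vanishing of the two partial derivatives gives

$$\tfrac12(a-b)\psi'(b)=\tilde E-(\alpha-\nu)\tilde T,\qquad\tfrac12(a-b)\psi'(a)=\tilde E+(\alpha+\nu)\tilde T .$$

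Both sides are $\preceq h^\beta$, so we may use $\tilde E,\tilde T$ in (14). Apply (14) to $(a,b)$ and to $(b,a)$. The exchange preserves $T$ and reverses the sign of $E$. With $\chi=\tilde E/\tilde T$, we obtain

$$(2\chi+1)(\chi-\alpha+\nu)+\mu\chi^2\to0,\qquad(2\chi-1)(\chi+\alpha+\nu)+\mu\chi^2\to0 .$$

Subtraction gives $(4\alpha-2)\chi-2\nu\to0$, so $\alpha\chi\to0$. The first relation then gives $\alpha\to0$, although $\alpha\ge1$. Hence $\beta>1$ and $Q\in C^2$.

**Step 4. The weighted Lipschitz condition.** Fix $z_0$ near $0$ with $S=Q''(z_0)\ne0$, and put $\kappa=\|S\|$. The constants $C$ below do not depend on $z_0$. Let $s,t\to z_0$, with $d=hv$ and $\|v\|=1$. Then

$$D=\tfrac h2S(v,\cdot)+o(h),\qquad n=\tfrac{h^2}2S(v,v)+o(h^2),\qquad\tau=o(h^2),\qquad r=\tau+O(h^3).$$

Also $g_t'(z)=S(z,\cdot)+o(\|z\|)$. Inserting these in (9) and (10), we find for admissible $G$ that

$$\big\|\tfrac\mu4S(v,GS(v,G\tau))+\tfrac12S(GS(v,v),G\tau)\big\|\le Ch^3+o(\|\tau\|). \tag{19}$$

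There is a functional $\ell$ with $\|\ell\|\le1$, $|\ell(\tau)|\ge\frac13\|\tau\|$ and $|\ell(S(v,v))|\ge\frac13\|S(v,v)\|$. One of the two norming functionals, or their mean, has this property. Under (i), take the second difference in (19) along $G=I+\zeta\,v\otimes\ell$. The coefficient of $\zeta^2$ is

$$\tfrac{\mu+2}4\,\ell(\tau)\,\ell(S(v,v))\,S(v,v).$$

Since $\mu\neq-2$, we obtain

$$\|S(v,v)\|^2\|\tau\|\le Ch^3+o(\|\tau\|).$$

On the real line, this follows from (19) for the single admissible $G$.

By polarization, some unit vector $v_0$ has $\|S(v_0,v_0)\|\ge\kappa/3$. Then $\|S(v,v)\|\ge\kappa/6$ for $v=w/\|w\|$ with $\|w-v_0\|\le1/20$. In these directions, $\|\tau\|\le C\kappa^{-2}h^3$ near $z_0$. By Lemma 1(b), $Q''$ is Lipschitz near $z_0$ with constant $C\kappa^{-2}$.

Thus $\|Q''\|^2Q''$ is locally Lipschitz on the open set $\{Q''\ne0\}$, with a constant independent of the point. It is continuous and vanishes off that set. So it is Lipschitz with the same constant along every segment, which is (ii). ∎

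The uniformity of the constants in Theorem 2 can be dropped, at the price of an exceptional set.

**Corollary 1** Let $Q$ and $\omega$ be as in Theorem 2. Suppose that for every sufficiently small $x$ and $L$, the step for $(Q+L)(z)=(Q+L)(x)$ satisfies $s_+-x=O(\|s-x\|^5)$ as $s\to x$, with a constant that may depend on $x$ and $L$. Then $Q$ is locally of class $C^{2,1}$ on a dense open subset of a neighbourhood of $s^*$.

**Proof.** For each large integer $\nu$, the small pairs $(x,L)$ with $\|s_+-x\|\le\nu\|s-x\|^5$ for all $\|s-x\|\le1/\nu$ form a relatively closed set. By Baire's theorem, every small ball contains a point $x_0$ such that, for some $L_0$, one of these sets is a neighbourhood of $(x_0,L_0)$. Apply Theorem 2 to $Q+L_0$ at $x_0$. Either $Q''$ vanishes near $x_0$, or by (11) it is Lipschitz near every nearby point where it does not vanish. ∎

## 3. Examples

**Example 1** Table 1 applies Theorem 1 to four schemes. Here $m$ is the number of correctors.

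* The Simpson predictor is $u=s-6[A+4Q'(\frac{s+t}2)+B]^{-1}Q(s)$.
* Jarratt's predictor [17] uses $\tilde B=Q'(s-\frac23A^{-1}Q(s))$. We follow it by the corrector $u-2(3\tilde B-A)^{-1}Q(u)$.

The orders of the predictors are classical. Each corrector applies an operator equal to $Q'(x)^{-1}+O(h^{k_j})$, with $k_j=1$ in the first row and $k_j=2$ in the others. So (P) holds.

**Table 1.** Exact classes for robust order, with $\mu=2$ in (3)

| Scheme | $\sigma$ | $p$ | Error constant $a$ | Exact class |
|---|---|---|---|---|
| Newton, then $m$ steps with frozen derivative | 2 | $2+m$ | $2^mc_2^{m+1}$ | $C^{1,1}$ |
| (3), last substep used $m$ times | 3 | $3+2m$ | $(c_2^2+\frac12c_3)(4c_2^2)^m$ | $C^{2,1}$ |
| Simpson, then last substep of (3) | 3 | 5 | $4c_2^4$ | $\Lambda^3$ |
| Jarratt, then one corrector | 4 | 6 | $(c_2^3-c_2c_3+\frac19c_4)(2c_2^2-c_3)$ | $C^{3,1}$ |

The class $\Lambda^3$ is strictly larger than $C^{2,1}$; it contains $s+s^3\ln|s|$. So one more evaluation of $Q'$ does extend the applicability at order five.

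**Example 2** On $\mathbb R^2$, let $Q(s_1,s_2)=(s_1,\,s_2+\phi(s_1))$, where $\phi'$ is Hölder continuous and $\phi(0)=\phi'(0)=0$. For any right-hand side, the first component of $u$ is exact. The remaining residual has the form $(0,r)$, and $M^{-1}\omega(DM^{-1})$ fixes this vector. Hence (3) solves the equation in one step, however irregular $\phi'$ is. In dimension two, therefore, (iii) does not imply (ii).

**Example 3** On the real line, condition (ii) says that $(Q'')^3$ is Lipschitz. Let $\alpha>2$.

* For $Q(s)=s+|s|^\alpha$, the scheme (3) has uniform order five exactly when $\alpha\ge7/3$.
* For $Q(s)=s+\frac12s^2+|s|^\alpha$, it has uniform order five exactly when $\alpha\ge3$.

So order five is possible with a second derivative that is only $\frac13$-Hölder, and adding a quadratic term can destroy it.

**Example 4** Let $G_1$ be the Green's function used in [1], and consider on $C[0,1]$ the operator

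$$Q(s)(w)=s(w)-\int_0^1G_1(w,y)\,\phi(s(y))\,dy,$$

with $\phi$ as in Example 2. Then (3) has affine-stable order five at $0$ if and only if $\phi\in C^{2,1}$ near $0$.

Sufficiency is immediate from (ii). Conversely, assume (ii). Restriction to constant functions shows that $\phi\in C^2$. If $\phi''$ vanishes near $0$, there is nothing to prove. Otherwise fix a small $\xi_0$ with $\phi''(\xi_0)\ne0$. Let $s_\xi$ equal $\xi_0$ on $[0,\frac14]$ and $\xi$ on $[\frac12,1]$, and be affine in between. For some $c>0$,

$$\|Q''(s_\xi)\|\ge c|\phi''(\xi_0)|,\qquad\|Q''(s_\xi)-Q''(s_{\xi'})\|\ge c|\phi''(\xi)-\phi''(\xi')|.$$

Since $\|s_\xi-s_{\xi'}\|=|\xi-\xi'|$, (11) shows that $\phi''$ is Lipschitz near $0$.

The two integral equations in [1] have $\phi(\xi)=3\xi^{5/4}$ and $\phi(\xi)=\xi^{5/2}+\frac12\xi^2$ for $\xi\ge0$. Neither admits affine-stable order five, for any extension of $\phi$ with Hölder derivative.

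## 4. Conclusions

A Hölder continuous derivative is enough for the convergence of high-order schemes, but the derivatives that these schemes never evaluate are necessary for a stable order. For schemes satisfying (P), the exact class for robust order is determined by the order of the predictor and the scalar error constant. For the fifth-order scheme (3), the exact condition for affine-stable order is Lipschitz continuity of $\|Q''\|^2Q''$.

The results concern one-step error bounds over families of equations, and not the order at a single solution. Theorem 1 does not cover correctors that gain $\sigma$ or more orders, such as a final Newton step with a new derivative. It remains open whether damping can be omitted from Theorem 1 for all schemes satisfying (P).

## References

[1] Sharma D, Parhi SK, Sunanda SK. Extending the applicability and convergence domain of a fifth-order iterative scheme under Hölder continuous derivative in Banach spaces. *Contemporary Mathematics*. 2021; 2(4). doi: 10.37256/cm.242021962.

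[2] Argyros IK, George S. Local convergence of a fifth convergence order method in Banach space. *Arab Journal of Mathematical Sciences*. 2017; 23: 205-214.

[3] Weerakoon S, Fernando TGI. A variant of Newton's method with accelerated third-order convergence. *Applied Mathematics Letters*. 2000; 13: 87-93.

[4] Traub JF. *Iterative Methods for the Solution of Equations*. Englewood Cliffs: Prentice-Hall; 1964.

[5] Cordero A, Hueso JL, Martínez E, Torregrosa JR. Increasing the convergence order of an iterative method for nonlinear systems. *Applied Mathematics Letters*. 2012; 25: 2369-2374.

[6] Singh S, Gupta DK, Badoni RP, Martínez E, Hueso JL. Local convergence of a parameter based iteration with Hölder continuous derivative in Banach spaces. *Calcolo*. 2017; 54(2): 527-539.

[7] Murugan M, Godavarma C, George S, Bate I, Senapati K. Convergence analysis of a class of iterative methods: a unified approach. *Mathematical Modelling and Analysis*. 2025; 30(4): 645-663.

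[8] Jiao X, Gao H. P-order: unified convergence analysis for nonlinear iterative methods. arXiv:2503.09478; 2025.

[9] Colbrook MJ. Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660; 2026.

[10] Castro Marín RA. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801; 2026.

[11] Manton JH. A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. *Numerische Mathematik*. 2015; 129: 91-125.

[12] DeVore RA, Lorentz GG. *Constructive Approximation*. Berlin: Springer; 1993.

[13] Wilson WH. On a certain general class of functional equations. *American Journal of Mathematics*. 1918; 40: 263-282.

[14] Járai A. *Regularity Properties of Functional Equations in Several Variables*. New York: Springer; 2005.

[15] Crandall MG, Ishii H, Lions PL. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*. 1992; 27: 1-67.

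[16] Triebel H. *Theory of Function Spaces*. Basel: Birkhäuser; 1983.

[17] Jarratt P. Some fourth order multipoint iterative methods for solving equations. *Mathematics of Computation*. 1966; 20: 434-437.
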